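# Maximal Margin Classification for Metric Spaces via Nearest Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the central result of Hein and Bousquet [6]. After a metric space is embedded into a Banach space, the maximal margin problem reduces to an $\ell_1$ problem over finite sums of distance functions, and the optimal margin is the distance between the convex hulls of the two classes. The proof uses a finite subcover, one derivative and Hölder's inequality. It needs no measures, no separation or duality theorem, and no compactness of the space. The original argument passes through a description of a dual space, Theorem 3 of [6], which is false as stated. We give a counterexample and prove a corrected version.

## 1 Introduction

In many classification problems, distances between objects are all that is known. A hyperplane has no meaning in such a space, but it acquires one once the space is placed isometrically in a normed space. Hein and Bousquet [6] showed that a Hilbert space embedding leads to the Support Vector Machine (SVM). An embedding into bounded functions, which always exists, leads to an $\ell_1$ problem approximated by the linear program of Graepel et al. [4]. We take this second result, assembled in Section 3.3 of [6] from Theorems 3 and 4 there, as the main theorem.

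The original proof represents functionals by measures, passes to a quotient by the Hahn–Banach theorem, and identifies the quotient with a completion of the span of distance functions. It then imports a duality theorem for convex hulls in Banach spaces. For finitely many features, the analogous $\ell_1$ identity is well known in boosting, where it is obtained from the minimax theorem or Fenchel duality [11, 16]. Both routes leave the existence of a good classifier to a general theorem. We instead write the classifier down: its coefficients are the normalized $(p-1)$st powers of the coordinates of an $\ell_p$ nearest point.

The ingredients are classical. Passing from $\ell_p$ to $\ell_\infty$ is Pólya's idea [10], studied for convex sets in [9]. The same power map appears in $p$-norm perceptrons [5], and the nearest point view of margins is in [2]. Our contribution is to replace the functional analysis of [6] by this one calculation.

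Section 2 treats the SVM, which is the model case $p=2$. Section 3 proves the main theorem. Section 4 shows that Theorem 3 of [6] cannot be proved as printed, because it fails for $[0,1]$, and repairs it. Section 5 checks that the capacity bounds survive. The arguments of Sections 2 and 5 are standard, and no result of [6] is assumed anywhere. Our comparisons concern the conference paper; we have not checked how the journal version [7] treats the dual space.

## 2 The SVM as a Nearest Point Problem

### 2.1 Hyperplanes and Convex Hulls

Let $(\mathcal X,d)$ be a semi-metric space, so distinct points may have distance zero, and fix $x_0\in\mathcal X$. Let $(x_i,y_i)_{i=1}^n$ be a sample in which both labels $\pm1$ occur. For a map $\Phi$ from $\mathcal X$ into a real normed space, put

$$A=\Big\{\alpha\in[0,\infty)^n:\sum_{y_i=1}\alpha_i=\sum_{y_i=-1}\alpha_i=1\Big\},\qquad u_\alpha=\sum_i y_i\alpha_i\Phi_{x_i}.$$

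The set $C=\{u_\alpha:\alpha\in A\}$ is compact and convex, and $\rho=\min_{v\in C}\|v\|$ is the distance between the convex hulls of the two embedded classes.

Call a bounded linear functional $w$ *feasible* if there is a $b$ with $y_i(w(\Phi_{x_i})+b)\ge1$ for all $i$. Its *margin* is $2/\|w\|$, the width of the separating slab. We have

$$w\text{ is feasible}\iff w\ge2\text{ on }C.\tag{1}$$

For the forward direction, sum the constraints with weights $\alpha_i$. For the converse, $C$ contains $\Phi_{x_i}-\Phi_{x_j}$ whenever $y_i=1$ and $y_j=-1$, so $b=1-\min_{y_i=1}w(\Phi_{x_i})$ works. Evaluating at a point of $C$ of least norm gives

$$\|w\|\,\rho\ge2\quad\text{for every feasible }w.\tag{2}$$

Thus no margin exceeds $\rho$. It remains to reach this value.

### 2.2 The Hilbert Space Case

For finitely supported $a,a':\mathcal X\to\mathbb R$, each with sum zero, write

$$[a,a']=-\tfrac12\sum_{x,z}a(x)a'(z)\,d^2(x,z).$$

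The function $-d^2$ is conditionally positive definite (CPD) if $[a,a]\ge0$ for all such $a$. The following is Theorem 2 of [6], which builds on Schoenberg [13] and Schölkopf [14].

**Theorem 1.** *The space $(\mathcal X,d)$ embeds isometrically into a Hilbert space if and only if $-d^2$ is CPD. For every such embedding,*

$$\|u_\alpha\|^2=-\tfrac12\sum_{i,j}y_iy_j\alpha_i\alpha_j\,d^2(x_i,x_j).$$

*If $\alpha$ minimizes this expression over $A$ and $\rho>0$, the optimal hyperplane is unique, has margin $\rho$, and gives the function*

$$f(x)=-\rho^{-2}\sum_i y_i\alpha_i\,d^2(x_i,x)+c,$$

*with $c$ determined by $\min_{y_i=1}f(x_i)=1$. In particular, $f$ depends only on $d$ and the sample.*

*Proof.* If $\Phi$ is isometric, expanding $d^2(x,z)=\|\Phi_x-\Phi_z\|^2$ gives

$$\Big\langle\sum_x a(x)\Phi_x,\sum_z a'(z)\Phi_z\Big\rangle=[a,a'].\tag{3}$$

This proves necessity and the formula for $\|u_\alpha\|^2$. Conversely, if $-d^2$ is CPD, then $[\cdot,\cdot]$ is a semi-inner product with $[\delta_x-\delta_z,\delta_x-\delta_z]=d^2(x,z)$. After factoring out null vectors and completing, $x\mapsto\delta_x-\delta_{x_0}$ is the required embedding.

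Let $u=u_\alpha$ have least norm in $C$. For $v\in C$, the derivative of $\|u+t(v-u)\|^2$ at $t=0$ is nonnegative, so $\langle u,v\rangle\ge\rho^2$. By (1) and (2), $w=2u/\rho^2$ is feasible and optimal. Any optimal vector gives equality in $2\le\langle w,u\rangle\le\|w\|\rho$, so it equals this one. Since $\langle w,u\rangle=2$, every constraint with $\alpha_i>0$ is tight, which fixes the offset. Applying (3) to $\langle u,\Phi_x-\Phi_{x_0}\rangle$ gives $f$. □

## 3 Maximal Margin for Arbitrary (Semi)-Metric Spaces

The last proof differentiated the norm at a nearest point. The supremum norm is not differentiable, but on a finite-dimensional space it is arbitrarily close to an $\ell_p$ norm, which is. This suggests the scheme

$$(\mathcal X,d)\xrightarrow{\text{isometric}}(\bar D,\|\cdot\|_\infty)\xrightarrow{\text{restriction}}\ell_p(Z)\longrightarrow\text{nearest point}.$$

### 3.1 The Embedding

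As in [6], we use the Kuratowski map $\Phi_x=d(x,\cdot)-d(x_0,\cdot)$. The triangle inequality gives $|\Phi_x(z)-\Phi_{x'}(z)|\le d(x,x')$, with equality at $z=x$. Since $\Phi_{x_0}=0$, each $\Phi_x$ is bounded and $\Phi$ is isometric for the supremum norm. Let $D$ be the span of the $\Phi_x$, let $\bar D$ be its uniform closure, and let $\bar D'$ be the dual of $\bar D$.

Throughout, $\beta$ denotes a finitely supported real function on $\mathcal X$. It defines the functional $w_\beta(v)=\sum_z\beta_zv(z)$, which satisfies

$$\|w_\beta\|\le\|\beta\|_1,\qquad w_\beta(\Phi_x)=\sum_z\beta_z\,d(x,z)-\sum_z\beta_z\,d(x_0,z).\tag{4}$$

### 3.2 Hyperplanes from Nearest Points

**Lemma 1.** *Let $F$ be a finite-dimensional space of bounded functions on $\mathcal X$. Let $K\subset F$ be nonempty, closed and convex, with $\|v\|_\infty\ge r>0$ on $K$. For every $\lambda>1$ there is a $\beta$ with*

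$$\min_{v\in K}w_\beta(v)=1\qquad\text{and}\qquad\|\beta\|_1\le\lambda^2/r.$$

*Proof.* The open sets $\{v:|v(z)|>1/\lambda\}$, $z\in\mathcal X$, cover the compact unit sphere of $F$. A finite subcover gives a finite $Z\subset\mathcal X$ with $\|v\|_\infty\le\lambda\max_{z\in Z}|v(z)|$ on $F$. Choose an even $p\ge2$ with $|Z|^{1/p}\le\lambda$. Then $\|v\|_p=(\sum_{z\in Z}v(z)^p)^{1/p}$ is a norm on $F$. It attains its minimum over $K$ at some $u$, and $\|u\|_p\ge r/\lambda$. Put

$$\beta_z=\frac{u(z)^{p-1}}{\|u\|_p^p}\quad(z\in Z),\tag{5}$$

and $\beta_z=0$ elsewhere. For $v\in K$, the derivative of $\|u+t(v-u)\|_p^p$ at $t=0$ is nonnegative. This says that $w_\beta(v)\ge w_\beta(u)=1$. By Hölder's inequality,

$$\|\beta\|_1\le\frac{|Z|^{1/p}\,\|u\|_p^{p-1}}{\|u\|_p^p}\le\frac{\lambda^2}{r}.\qquad\square$$

### 3.3 The Algorithm

**Theorem 2 (main theorem).** *For every semi-metric space, the distance between the convex hulls of the embedded classes is*

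$$\rho=\min_{\alpha\in A}\,\sup_{z\in\mathcal X}\Big|\sum_i y_i\alpha_i\,d(x_i,z)\Big|,$$

*and, with $\inf\emptyset=2/0=\infty$,*

$$\inf_{\substack{w\in\bar D'\\ \text{feasible}}}\|w\|\;=\;\inf_{\beta,c}\Big\{\|\beta\|_1:\ y_i\Big(\sum_z\beta_z\,d(x_i,z)+c\Big)\ge1\ \text{ for all }i\Big\}\;=\;\frac2\rho.\tag{6}$$

*Proof.* The formula for $\rho$ holds because $\sum_i y_i\alpha_i=0$ removes the term $d(x_0,\cdot)$. Call the two infima $P$ and $L$. By (4), the constraint in $L$ says that $w_\beta$ is feasible, so (2) and (4) give $2/\rho\le P\le L$. This settles the case $\rho=0$. Otherwise apply Lemma 1 with $F=\operatorname{span}C$, $K=C$ and $r=\rho$. By (1), $w_{2\beta}$ is feasible, so $L\le2\lambda^2/\rho$. Let $\lambda\downarrow1$. □

This completes the proof of the main theorem. It also recovers the classifier from dual variables. With $Z$ and $p$ as in the lemma, minimize $\sum_{z\in Z}u_\alpha(z)^p$ over $A$ and double (5). The resulting margin is at least $\rho/\lambda^2$.

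If the centres $z$ must lie in a given subset of $\mathcal X$, restrict all functions to that subset. The same proof gives the value $2/\rho$ for the $\ell_1$ problem, with the supremum in $\rho$ restricted likewise. Taking the sample as the subset gives the hard margin program of [4].

We add that the infima are attained under natural conditions. The sparsity argument is the usual one for $\ell_1$ problems; compare [12].

**Proposition 1.** *Let $\rho>0$. The first infimum in (6) is attained. If $\mathcal X$ is compact, the second is attained by a $\beta$ with at most $n-1$ centres.*

*Proof.* Take feasible $w_k$ with $\|w_k\|\to2/\rho$. Their pointwise limit along a free ultrafilter is linear, has norm at most $2/\rho$, and is feasible by (1).

Now let $w_\beta$ be feasible with at least $n$ centres. The vectors $(d(x_i,z)-d(x_n,z))_{i<n}$, for $z\in\operatorname{supp}\beta$, have a linear dependence with coefficients $\gamma\ne0$. Choose its sign so that $\sum_z\gamma_z\operatorname{sgn}\beta_z\le0$. Then some $\gamma_z$ has sign opposite to $\beta_z$. Increase $t$ from zero until a coefficient of $\beta+t\gamma$ first vanishes. This preserves feasibility and does not increase the $\ell_1$ norm.

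Hence there is a minimizing sequence with at most $n-1$ centres. If $\mathcal X$ is compact, the centres and coefficients converge along a subsequence. Condition (1) passes to the limit because the functions in $C$ are continuous. □

## 4 The Dual Space compared to the Span of Distance Functions

Put $\Psi_z(x)=\Phi_x(z)$. Let $E$ be the space of functions $e_\beta=\sum_z\beta_z\Psi_z$, so that $e_\beta(x)=w_\beta(\Phi_x)$, with the norm $\|e\|_E=\inf\{\|\beta\|_1:e_\beta=e\}$. Theorem 3 of [6] asserts that, for compact $\mathcal X$, the completion $\bar E$ is isometrically isomorphic to $\bar D'$. Its proof needs the finitely supported measures to be norm dense in all measures, whereas in general they are only weak\* dense. The statement itself fails.

**Proposition 2.** *For $\mathcal X=[0,1]$ with its usual metric and $x_0=0$, the Banach spaces $\bar E$ and $\bar D'$ are not isomorphic.*

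*Proof.* Here $\Psi_z(x)=|x-z|-z$. We have $\Psi_1=-\Psi_0\neq0$, and for $0<z<1$ the only kink of $\Psi_z$ is at $z$. Thus $(\Psi_z)_{0\le z<1}$ is a basis of $E$. Replacing $\Psi_1$ by $-\Psi_0$ never raises the cost of a representation, so $\bar E=\ell_1([0,1))$.

Schur's theorem [15] states that weakly null sequences in $\ell_1$ are norm null. It applies to $\bar E$, since a sequence involves only countably many coordinates. The property is preserved by isomorphisms, and we show that $\bar D'$ lacks it.

Every $v\in D$ satisfies $v(0)+v(1)=0$. Conversely, let $v$ be continuous and piecewise linear with $v(0)+v(1)=0$. Subtracting multiples of the $\Phi_x$ removes its kinks and leaves a multiple of $\Phi_1(z)=1-2z$, so $v\in D$. By piecewise linear interpolation, $s_k(z)=\sin(\pi kz)$ lies in $\bar D$.

The map $J:L_2[0,1]\to\bar D'$ given by $(Jg)(v)=\int_0^1gv$ is bounded. By Bessel's inequality $s_k\to0$ weakly in $L_2$, so $Js_k\to0$ weakly. But $\|Js_k\|\ge\int_0^1s_k^2=\tfrac12$. □

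The correct statement replaces completion by interpolation on finite sets, in the spirit of Helly's theorem on moment problems [8]. For $f:\mathcal X\to\mathbb R$, define

$$\|f\|_*=\sup_{S\subset\mathcal X\text{ finite}}\ \inf\{\|e\|_E:\ e\in E,\ e=f\text{ on }S\}.$$

**Theorem 3.** *For every semi-metric space, the map $w\mapsto f_w$, where $f_w(x)=w(\Phi_x)$, is a linear isometry of $\bar D'$ onto $\{f:\|f\|_*<\infty\}$.*

*Proof.* Fix $w$ and a finite $S$, and let $F=\operatorname{span}\{\Phi_x:x\in S\}$. If $w$ vanishes on $F$, then $e=0$ agrees with $f_w$ on $S$. Otherwise apply Lemma 1 to $K=\{v\in F:w(v)=1\}$ with $r=1/\|w\|$. A linear functional bounded below on an affine space is constant there, so $w_\beta=1$ on $K$. Since $K$ spans $F$, we get $e_\beta=f_w$ on $S$ with $\|\beta\|_1\le\lambda^2\|w\|$. Hence $\|f_w\|_*\le\|w\|$.

Conversely, let $\|f\|_*<\infty$ and $v=\sum_{x\in S}a_x\Phi_x$. Whenever $e_\beta=f$ on $S$, we have $\sum_x a_xf(x)=w_\beta(v)$. Therefore $|\sum_x a_xf(x)|\le\|f\|_*\|v\|_\infty$. So $v\mapsto\sum_x a_xf(x)$ is well defined on $D$ and extends to the unique $w\in\bar D'$ with $f_w=f$. It satisfies $\|w\|\le\|f\|_*$. □

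For finite $\mathcal X$ the supremum is attained at $S=\mathcal X$, and we recover the statement printed in [6].

## 5 Capacity Bounds from Rademacher Averages

Theorem 6 of [6] is derived using the identification of $\bar E$ with $\bar D'$, but it does not depend on it. We prove it for the whole dual ball

$$\mathcal F=\{x\mapsto w(\Phi_x):\|w\|\le B\},\qquad B>0.$$

For the Kuratowski map, (4) shows that $\mathcal F$ contains the functions given by the ball of radius $B$ in $\bar E$. Learnability of closely related classes is studied in [1].

Let $\sigma_i$ be independent uniform signs and put $\widehat R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(x_i)|$. Let $N(\varepsilon)$ be the least number of closed $\varepsilon$-balls covering $\mathcal X$.

**Theorem 4.** *For an isometric Hilbert embedding with $\Phi_{x_0}=0$, and for the Kuratowski embedding, respectively,*

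$$\widehat R_n(\mathcal F)\le\frac Bn\Big(\sum_i d^2(x_i,x_0)\Big)^{1/2},\qquad\widehat R_n(\mathcal F)\le\frac{8B}{\sqrt n}\int_0^\infty\sqrt{\log N(\varepsilon/2)}\,d\varepsilon.$$

*Proof.* With $G=\sum_i\sigma_i\Phi_{x_i}$, we have $\widehat R_n(\mathcal F)\le\frac Bn\mathbb E\|G\|$. In a Hilbert space $\mathbb E\|G\|^2=\sum_i d^2(x_i,x_0)$, which gives the first bound.

For the second we use Dudley's chaining [3]. For any $M$ vectors $a\in[-h,h]^n$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $\exp(s\,\mathbb E\max_a|\sum_i\sigma_ia_i|)\le2Me^{ns^2h^2/2}$ for $s>0$. Optimizing in $s$ yields

$$\mathbb E\max_a\Big|\sum_i\sigma_ia_i\Big|\le h\sqrt{2n\log(2M)}.\tag{7}$$

We may assume that $\mathcal X$ is totally bounded with diameter $\Delta>0$, since otherwise the bound is trivial. For $k\ge2$, let $\varepsilon_k=2^{-k}\Delta$ and take an $\varepsilon_k$-net $Z_k$ of size $N(\varepsilon_k)\ge2$.

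For $z\in Z_2$, the coefficients of the signs in $G(z)$ have modulus at most $\Delta=4\varepsilon_2$. For $z\in Z_k$ with $k>2$, choose $z'\in Z_{k-1}$ within $2\varepsilon_k$ of $z$. The coefficients in $G(z)-G(z')$ then have modulus at most $4\varepsilon_k$. Since $G$ is continuous and $\bigcup_kZ_k$ is dense, telescoping and (7) give

$$\mathbb E\|G\|_\infty\le8\sqrt n\sum_{k\ge2}\varepsilon_k\sqrt{\log N(\varepsilon_k)}\le8\sqrt n\int_0^\infty\sqrt{\log N(\varepsilon/2)}\,d\varepsilon.$$

The last step compares the $k$th term with the integral over $[\varepsilon_k,2\varepsilon_k]$. □

## 6 Conclusion and Perspectives

Both classifiers of [6] arise by finding the point $u$ of $C$ nearest to the origin and differentiating the norm there:

$$\begin{array}{lcl}\text{Hilbert norm}&\longrightarrow&w\propto u,\\[2pt] \ell_p(Z)\text{ norm, }p\text{ large}&\longrightarrow&\beta_z\propto u(z)^{p-1}.\end{array}$$

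A finite sample spans a finite-dimensional space, so the algorithm never needs a description of the full dual. When such a description is wanted, the same lemma supplies it. The identification of $\bar E$ with $\bar D'$ holds for finite spaces and fails for an interval. We have not determined for which infinite compact spaces it holds.
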